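# Minimax rates for multivariate functional responses low rank regression with time-varying error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of many response curves on scalar covariates when the matrix of sieve coefficients has low rank. Existing error bounds are governed by the operator norm of the noise. We show that polynomially faster rates are possible when the covariance between the responses changes over time. For a general class of locally stationary Gaussian errors, we determine the minimax rate for each error law up to one logarithmic factor, which we remove for factor models. The upper bound also holds for errors with two moments. In two examples, nuclear norm penalized least squares misses the optimal rate by a power of the number of responses, however it is tuned.

## 1 Introduction

A functional imaging study records one curve for each brain region and each subject. The errors in different regions can be strongly correlated, and the pattern of correlation changes during a scan [9]. To relate such data to clinical covariates, Ding, Yu, Zhang and Kong [6] considered the model

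$$Y(t)=\sum_{j=1}^sX_j\beta_j(t)+\epsilon(t)\in\mathbb R^p,\tag{1.1}$$

observed on $n$ subjects at $T$ time points, with locally stationary errors. They expand the slopes in $c$ basis functions and estimate the resulting $p\times sc$ matrix $\mathsf M$, of rank $r$, by nuclear norm penalized least squares. Their main theorem states that, with high probability,

$$\|\widehat{\mathsf M}-\mathsf M\|_F\le C\big(\sqrt\psi+\sqrt r\,\psi\big),\qquad \psi=\frac{p\,\bar b\,n^{a}}{c\operatorname{tr}(\Sigma_s)\sqrt T}.\tag{1.2}$$

Here $\bar b$ bounds the basis functions, $\Sigma_s$ is the covariance of the covariates, and $a>0$ is small. This bound does not decrease with $n$.

Sharper bounds follow from the general theory of low rank regression [4, 10, 15], which controls the squared error by $r$ times the squared operator norm of the noise. The closest work is that of Alquier and Marie [1], who treat smooth factors and temporally dependent errors with independent, identically distributed coordinates. Suppose the error covariance takes the values $\Gamma_1,\dots,\Gamma_K$ on $K$ equal time intervals. The operator norm argument then gives at best

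$$\frac{r\,sc\,\|\bar\Gamma\|+r\tau}{nT},\qquad \bar\Gamma=\frac1K\sum_k\Gamma_k,\quad \tau=\max_k\operatorname{tr}\Gamma_k.\tag{1.3}$$

Finer results are known for independent heteroskedastic entries [3, 7, 17] and for separable covariances [18]. In those models the $\Gamma_k$ commute. For general $\Gamma_k$, consistency of weighted total least squares is known in fixed dimension [11], but we are not aware of a minimax rate.

Our results go beyond this work in three ways. First, we replace $r\|\bar\Gamma\|$ in (1.3) by

$$H_r=\max_{\dim\mathcal U\le r}\frac1K\sum_{k=1}^Kv_k(\mathcal U),\qquad v_k(\mathcal U)=\operatorname{tr}\big\{(U^\top\Gamma_k^{-1}U)^{-1}\big\},\tag{1.4}$$

where the columns of $U$ are an orthonormal basis of $\mathcal U\subset\mathbb R^p$. This is the worst-case variance of generalized least squares when the column space of $\mathsf M$ is known. It never exceeds $r\|\bar\Gamma\|$, and it can be smaller by a factor of order $p$. Second, we prove a lower bound for each sequence $\Gamma_1,\dots,\Gamma_K$, with the same two leading terms. Third, we show that no tuning of the estimator in [6] attains the new rate.

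Section 2 describes the estimators, and Section 3 states the results. Section 4 gives examples, and Section 5 lists what remains open. The proofs are in the supplement.

## 2 Model setup and estimation procedure

We observe independent copies $(x_i,y_i)$, $i\le n$, of $(X,Y)$ at the times $t_l=l/T$. Write $\beta=(\beta_1,\dots,\beta_s)$ and $\|\beta\|_T^2=T^{-1}\sum_l\|\beta(t_l)\|_F^2$. Let $b=(b_1,\dots,b_c)^\top$ be a sieve basis, orthonormalized so that $T^{-1}\sum_lb(t_l)b(t_l)^\top=I_c$. Our target is

$$\mathsf M=(M^{(1)},\dots,M^{(s)}),\qquad M^{(j)}=\frac1T\sum_l\beta_j(t_l)b(t_l)^\top.$$

By Bessel's inequality, the coefficient matrix of any other expansion in $b$ differs from $\mathsf M$ by at most the approximation error of that expansion. We assume $\operatorname{rank}\mathsf M\le r$, where $1\le r\le p$. This holds if all the vectors $\beta_j(t)$ lie in one $r$-dimensional subspace.

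Projecting the data on the basis gives the exact linear model

$$\frac1T\sum_ly_i(t_l)b(t_l)^\top=\sum_jx_{ij}M^{(j)}+\frac{\xi_i}{\sqrt T},\qquad \xi_i=\frac1{\sqrt T}\sum_l\epsilon_i(t_l)b(t_l)^\top.\tag{2.1}$$

Split $\{1,\dots,c\}$ into groups $I_1,\dots,I_K$ of equal size. Typically $I_k$ indexes the basis functions supported on the $k$th time interval. Each group has a positive definite matrix $\Gamma_k$ that bounds its error covariance, as specified in Assumption 3.2. We treat these matrices as given and estimate them in Remark 3.11.

The groups divide the $N=sc$ columns of $\mathsf M$ into blocks $\mathsf M_1,\dots,\mathsf M_K$. Let $\Omega_k=\Gamma_k^{-1}$. For matrices with $K$ column blocks, put

$$\langle X,Y\rangle_\Omega=\sum_k\operatorname{tr}(X_k^\top\Omega_kY_k),\qquad \|X\|_\Gamma^2=\sum_k\operatorname{tr}(X_k^\top\Gamma_kX_k).$$

Without a subscript, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product and $\|\cdot\|$ is the operator norm. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues among all the $\Gamma_k$, and let $\chi=\lambda_+/\lambda_-$. For $\delta\in(0,1)$, set

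$$\Lambda=\lceil\log(8\chi pN/\delta)\rceil,\qquad \varepsilon=(32\chi p^2N)^{-1/2}.$$

We look for a matrix of small rank that agrees with the data on a collection of linear functionals. The principle is that of the matrix Dantzig selector [5], with complexity weights as in [2]. The functionals come from generalized least squares on candidate row spaces.

**Definition 2.1.** Fix block widths $m_k\ge0$ with $\sum_km_k\le N$. For $1\le\rho\le p$, let $w_k=m_k+\rho\Lambda$.

A *$\rho$-pattern* consists of integers $0\le r_k\le\min(\rho,m_k)$, not all zero, and $r_k\times\rho$ matrices $R_k$ with entries in $\varepsilon\mathbb Z\cap[-1,1]$. Its *weight* is $w=\sum_kr_kw_k$. Its *levels* are $D=w,2w,4w,\dots$, ending with the first one that is at least $p\rho$.

For each pattern, fix a basis $S^{(1)},S^{(2)},\dots$ of the linear space

$$\mathcal S=\{(AR_1^\top,\dots,AR_K^\top):A\in\mathbb R^{p\times\rho}\}$$

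that is orthonormal for $\langle\cdot,\cdot\rangle_\Omega$ and orthogonal for $\langle\cdot,\cdot\rangle$. Order it so that $\pi_\nu=\|S^{(\nu)}\|_F^2$ is nonincreasing. A *test* is a pair $(F,D)$, where $D$ is a level and

$$F_k=\Omega_kS_kO_k^\top,\quad S\in\operatorname{span}\{S^{(\nu)}:\nu\le D\},\quad\|S\|_\Omega\le1,\quad O_k\in\mathbb R^{m_k\times r_k},\quad\max_k\|O_k\|\le1.$$

The *dictionary* is the finite set of tests obtained, for every $\rho$, pattern and level, by restricting $S$ and $(O_k)$ to minimal $1/2$-nets of their unit balls.

Every test has $\|F\|_\Gamma\le1$. Split the subjects into two halves. From either half we estimate $\langle F,\mathsf M\rangle$ in one of two ways, where $C_1$ and $C_2$ are sufficiently large constants.

- **(a)** For subgaussian errors, $\widehat\mu(F,D)=\langle F,Z\rangle$, where $Z$ is the ordinary least squares estimate in (2.1).
- **(b)** For heavy-tailed errors, keep only the tests with $D\le n/(C_2s)$. Divide the half into $80D$ nearly equal groups, and let $\widehat\mu(F,D)$ be the median of the groupwise values of $\langle F,Z\rangle$. This use of medians follows [13].

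The estimator is computed in three steps. Any quantity that does not exist is set to zero.

1. Use the first half and the widths $m_k=N/K$. Find $\widetilde{\mathsf M}$ of smallest rank such that $|\widehat\mu(F,D)-\langle F,\widetilde{\mathsf M}\rangle|\le C_1\sqrt{D/(nT)}$ throughout the dictionary.
2. Let the columns of $E_k$ be an orthonormal basis of the row space of $\widetilde{\mathsf M}_k$.
3. Repeat step 1 on the second half for the reduced matrix $(\mathsf M_kE_k)_k$, whose block widths are $\operatorname{rank}\widetilde{\mathsf M}_k$. A test $F$ is now evaluated through $(F_kE_k^\top)_k$. If $\check{\mathsf M}$ is the result, return $\widehat{\mathsf M}=(\check{\mathsf M}_kE_k^\top)_k$.

Step 1 alone leaves an error of rank up to $2r$, for which our argument gives $H_{2r}$. Steps 2 and 3 bring the leading term down to $H_r$, which can be much smaller.

The procedure involves an exhaustive search, but a fast alternative exists for factor errors. Suppose $r$ is known and $\Gamma_k=\sigma^2I+A_kA_k^\top$, where $A_k$ has $q\ge1$ columns. Let $P$ project onto the joint column span of the $A_k$, and let $Z,Z'$ be the least squares estimates from the two halves. Let $Q_k$ project onto the $r$ leading right singular vectors of $\Omega_k^{1/2}PZ_k$. With $[\cdot]_r$ denoting a best rank $r$ approximation, define

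$$\widehat{\mathsf M}_{\rm sp}=[(I-P)Z]_r+(PZ_k'Q_k)_k.\tag{2.2}$$

## 3 Theoretical Results

**Assumption 3.1.** The $x_i$ are centered and subgaussian with a fixed parameter, and $\lambda_{\min}(\Sigma_s)$ is bounded below by a fixed positive constant. The errors are centered and independent of the covariates.

**Assumption 3.2.** For every $p\times c$ matrix $f$ with columns $f_h$, let $V(f)=\sum_k\sum_{h\in I_k}f_h^\top\Gamma_kf_h$. One of the following holds:

- **(a)** $\mathbb E\exp\langle f,\xi_i\rangle\le\exp\{V(f)/2\}$ for all $f$, and $n\ge C(s+\Lambda)$;
- **(b)** $\operatorname{Var}\langle f,\xi_i\rangle\le V(f)$ for all $f$, and $n\ge Csr(p+sc+rK\Lambda)$.

Throughout, $C$ is a large constant and $c_0$ is a small positive one. They depend only on Assumption 3.1, and on the parameters $d$ and $\kappa$ where these appear.

The variance condition covers the error processes of [6] when the coordinates share an innovation sequence. It allows arbitrarily strong dependence between the responses.

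**Lemma 3.3.** Let $\epsilon(t_l)=G(t_l,\mathcal F_l)$, where $\mathcal F_l$ is the past of an i.i.d. sequence, possibly vector valued. Suppose the $L^2$ physical dependence measure [19] of each coordinate at lag $j$ is at most $\delta_j>0$, and $\Delta=\sum_{j\ge0}\delta_j<\infty$. If each $I_k$ has $d$ elements and different groups have disjoint supports, then the variance condition in (b) holds with $\Gamma_k\succeq I$ and $\tau\le(1+d\Delta^2)p$.

Put $\ell=\min\{K,\log(2rK)\}$. Our main result is the following.

**Theorem 3.4.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$,

$$\|\widehat{\mathsf M}-\mathsf M\|_F^2\le\frac{C\ell}{nT}\Big(sc\,H_r+r\tau+rK\Lambda H_{2r}\Big).\tag{3.1}$$

In particular, if $sc\ge rK^2\Lambda$, then

$$\|\widehat{\mathsf M}-\mathsf M\|_F^2\le C\ell\,\frac{sc\,H_r+r\tau}{nT}.\tag{3.2}$$

The estimator does not use $r$, and no condition is placed on the singular values of $\mathsf M$.

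**Remark 3.5.** Since $(U^\top\Omega_kU)^{-1}\preceq U^\top\Gamma_kU$, we have $H_r\le\min\{r\|\bar\Gamma\|,\tau\}$. Under Lemma 3.3 with $r$ fixed, (3.1) is therefore at most $psc/(nT)$, up to logarithms. Even in this worst case, its ratio to the square of (1.2) is at most $(sc)^2/(n\sqrt T)$, up to logarithms. For fixed $s$ and $c\le(nT)^{1/5}$, the ratio is polynomially small. For weakly dependent responses we can take $K=1$ and $\Gamma_1=\sigma^2I$, and (3.2) becomes the familiar $C\sigma^2r(p+sc)/(nT)$.

For factor errors the logarithm can be removed.

**Theorem 3.6.** Suppose Assumptions 3.1 and 3.2(a) hold with $\Gamma_k=\sigma^2I+A_kA_k^\top$ as in (2.2), and $sc\ge rqK^2+K\Lambda$. With probability at least $1-\delta$,

$$\|\widehat{\mathsf M}_{\rm sp}-\mathsf M\|_F^2\le C\,\frac{sc\,H_r+r\tau}{nT}.$$

A lower bound requires the $\Gamma_k$ to describe the errors from both sides.

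**Assumption 3.7.** The errors are Gaussian. With $k(l)=\lceil Kt_l\rceil$ and a constant $\kappa\ge1$, all $a_1,\dots,a_T\in\mathbb R^p$ satisfy

$$\kappa^{-1}\sum_la_l^\top\Gamma_{k(l)}a_l\le\operatorname{Var}\Big(\sum_la_l^\top\epsilon(t_l)\Big)\le\sum_la_l^\top\Gamma_{k(l)}a_l.$$

This implies the moment generating function bound in Assumption 3.2(a) whenever the functions in $I_k$ are supported on $((k-1)/K,k/K]$.

For an integer $d\ge1$, let $\mathcal B$ be the class of $\beta$ such that $\int_0^1\|\beta^{(d)}\|_F^2\le L^2$ and all the $\beta_j(t)$ lie in one subspace of dimension at most $r$. Define

$$c_*=\Big(\frac{nTL^2}{sH_r}\Big)^{\frac1{2d+1}},\qquad \mathcal R=L^{\frac2{2d+1}}\Big(\frac{sH_r}{nT}\Big)^{\frac{2d}{2d+1}}+\frac{r\tau}{nT}.$$

We consider the range

$$K\le c_*\le\frac T{8d},\qquad rK\le sc_*,\qquad r\tau\Big(\frac{K\lceil r/s\rceil}2\Big)^{2d}\le nTL^2.\tag{3.3}$$

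The last condition follows from the others when the first term of $\mathcal R$ is the larger one.

**Theorem 3.8.** Under Assumptions 3.1 and 3.7 and condition (3.3),

$$\inf_{\widehat\beta}\sup_{\beta\in\mathcal B}\mathbb P\big(\|\widehat\beta-\beta\|_T^2\ge c_0\mathcal R\big)\ge\frac18.$$

The infimum is over all estimators, including those that know the error law.

For the upper bound, take as sieve the piecewise polynomials of degree less than $d$ on $B=K\lceil c_*/K\rceil$ equal intervals. Set $\widehat\beta_j=\widehat M^{(j)}b$.

**Corollary 3.9.** Assume the conditions of Theorem 3.8 and $n\ge C(s+\Lambda)$. For every $\beta\in\mathcal B$, each of the following holds with probability at least $1-\delta$.

1. If $rK\Lambda H_{2r}\le2sc_*H_r$, and in particular if $rK^2\Lambda\le sc_*$, then $\widehat{\mathsf M}$ gives $\|\widehat\beta-\beta\|_T^2\le C\ell\mathcal R$.
2. For factor errors with $rqK^2+K\Lambda\le sc_*$, the estimator (2.2) gives $\|\widehat\beta-\beta\|_T^2\le C\mathcal R$.

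Thus $\mathcal R$ is the minimax rate, within the factor $\ell$ in the first case and within a constant in the second.

We next turn to the estimator of [6],

$$\widehat{\mathsf M}_\lambda\in\arg\min_A\ \frac1{2nT}\sum_{i,l}\|y_i(t_l)-A\{x_i\otimes b(t_l)\}\|^2+\lambda\|A\|_*.$$

**Proposition 3.10.** Suppose Assumptions 3.1 and 3.7 hold, $n\ge Cs$ and $sc\ge C$. Suppose that, for some unit vector $e$ and all $k$, we have $e^\top\Gamma_ke\ge\mu$ and $\|\Gamma_k\|\le\kappa\mu$. For any orthonormal basis $b$ and any rank one $\mathsf M$ with $\|\mathsf M\|_F^2\ge sc\mu/(nT)$,

$$\mathbb P\Big(\inf_{\lambda\ge0}\|\widehat{\mathsf M}_\lambda-\mathsf M\|_F^2\ge c_0\frac{sc\,\mu}{nT}\Big)\ge\frac12.$$

**Remark 3.11.** In Corollary 3.9(1), the $\Gamma_k$ can be estimated if $\kappa$ is known and $n\ge C(s+p+\Lambda)$. Choose $h\in I_k$. Let $W_k$ be $T$ times the residual covariance of column $h$ in (2.1), computed from the first half. Given the covariates, the $W_k$ are Wishart matrices independent of $Z$ and $Z'$. By [16, Corollary 5.35], $\Gamma_k\preceq2\kappa W_k\preceq4\kappa\Gamma_k$ for all $k$, with probability at least $1-\delta$. Using $2\kappa W_k$ in place of $\Gamma_k$ changes only the constants and doubles the failure probability.

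## 4 Examples

### 4.1 Locally stationary errors

Let $\epsilon(t_l)=A(t_l)f_l+g_l$, as in the locally stationary factor models of [14], but with any number of factors. Suppose $f$ and $g$ are independent centered Gaussian processes. Suppose their covariance matrices, stacked over time, have eigenvalues between two positive constants. Let the rows of $A(t)$ be uniformly bounded and uniformly Lipschitz in Euclidean norm.

Take $K=\lceil\sqrt p\,\rceil$. Within each of the $K$ intervals, $\|A(t)-A(t')\|=O(1)$, so the matrices $I+A(t)A(t)^\top$ agree up to a constant factor in the semidefinite order. Assumption 3.7 therefore holds with $\Gamma_k$ proportional to $I+A(k/K)A(k/K)^\top$, and $\tau\asymp p$. Corollary 3.9 gives the minimax rate for every such error law, within a factor of order $\log(2p)$, once

$$K\le c_*\le T/(8d),\qquad sc_*\gtrsim rp\Lambda.$$

For fixed $r$ and $s$, and up to a logarithm, this is the regime $p=O(sc)$ discussed in [6].

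### 4.2 A drifting factor

If $\Gamma=I+p\,aa^\top$, the Sherman–Morrison formula gives

$$\operatorname{tr}(U^\top\Gamma^{-1}U)^{-1}=\dim\mathcal U+\frac{p\|P_{\mathcal U}a\|^2}{1+p\|a-P_{\mathcal U}a\|^2}.\tag{4.1}$$

Let $e_0,\dots,e_{p-1}$ be orthonormal vectors with entries $O(p^{-1/2})$. Fix $r<p$, and in Section 4.1 take $A(t)=\sqrt p\,a(t)$ with $a(t)=\sum_{i=0}^rt^ie_i$. Then, with constants depending on $r$,

$$H_r\asymp p^{1-1/(2r)}.$$

For the upper bound, choose a unit vector $z\in\operatorname{span}(e_0,\dots,e_r)$ orthogonal to $\mathcal U$. The polynomial $z^\top a(t)$ has degree at most $r$ and a unit coefficient vector. By Remez's inequality, the subset of $[0,1]$ on which it is at most $x$ in absolute value has measure $O(x^{1/r})$. Summing over dyadic values of $x$ bounds the integral of (4.1) by $O(p^{1-1/(2r)})$. For the lower bound, take $\mathcal U=\operatorname{span}(e_0,\dots,e_{r-1})$ and integrate over $t\le p^{-1/(2r)}$.

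In the range of Section 4.1, Theorem 3.8 and Corollary 3.9(2) give the exact minimax order

$$L^{\frac2{2d+1}}\Big(\frac{s\,p^{1-1/(2r)}}{nT}\Big)^{\frac{2d}{2d+1}}.$$

The rank enters the exponent of $p$. In contrast, $\|\bar\Gamma\|\asymp p$, and Proposition 3.10 applies with $e=e_0$ and $\mu\asymp p$. On the same sieve, the worst-case squared error of $\widehat{\mathsf M}_\lambda$ exceeds that of (2.2) by a factor of order at least $p^{1/(2r)}$.

### 4.3 A switching factor

Let $r\le K<p$ and $\Gamma_k=I+p\,a_ka_k^\top$, where $a_k=(e_0+e_k)/\sqrt2$. Given $\mathcal U$ of dimension at most $r$, at most $2(r+1)$ of the $e_k$ have squared projection above $1/2$ on $\mathcal U+\operatorname{span}(e_0)$. For all other $k$, (4.1) is at most $r+4$. Together with the choice $\mathcal U=\operatorname{span}(a_1,\dots,a_r)$, this shows that $H_r\asymp H_{2r}\asymp rp/K$.

For $K=p-1$ and fixed $r$, Theorem 3.4 gives $sc/(nT)$ up to logarithms. This is the rate for white noise, although a pervasive factor is present at all times. By Proposition 3.10, the worst-case squared error of $\widehat{\mathsf M}_\lambda$ is at least of order $psc/(nT)$.

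## 5 Discussion

The two terms of $\mathcal R$ correspond to two linear problems, one with the column space of $\mathsf M$ known and one with its row space known. When the sieve is fine enough relative to the changes in the covariance, knowing neither space costs at most a logarithmic factor.

Several questions remain open. We do not know whether $\ell$ can be removed from (3.2), or whether $H_{2r}$ can be replaced by $H_r$ in (3.1). Our polynomial-time guarantee covers only factor errors. Under two moments we need more subjects than in the subgaussian case, and we have shown how to estimate the $\Gamma_k$ only for Gaussian errors.

# Supplementary material

## S.1 Some preliminaries

Write $\eta=(nT)^{-1/2}$. We use three standard facts.

**(F1)** The unit ball of a $D$-dimensional normed space has a $1/2$-net with at most $5^D$ points. The supremum of a linear form over the ball is at most twice its largest absolute value on the net.

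**(F2)** Under Assumption 3.1, the average of $x_ix_i^\top$ over $n_0\ge Cs$ subjects lies between $c_0I$ and $CI$ with probability at least $1-2e^{-c_0n_0}$ [16, Theorem 5.39].

**(F3)** Let $G$ be an $a_1\times a_2$ random matrix with $\mathbb Ee^{\langle F,G\rangle}\le e^{\|F\|_F^2/2}$ for all $F$, and let $\mathcal A$ be a linear map. Each of the bounds

$$\|G\|^2\le C(a_1+a_2+t),\qquad\|\mathcal AG\|_F^2\le2\operatorname{tr}(\mathcal A^*\mathcal A)+3t\|\mathcal A\|^2$$

holds with probability at least $1-e^{-t}$. The first follows from (F1), and the second from [8].

Let $Z$ be the least squares estimate from a set of subjects with invertible Gram matrix $\Phi=\sum_ix_ix_i^\top$. Let $F^{(j)}$ be the columns of $F$ that belong to covariate $j$. Then

$$\langle F,Z-\mathsf M\rangle=T^{-1/2}\sum_i\Big\langle\sum_j(\Phi^{-1}x_i)_jF^{(j)},\ \xi_i\Big\rangle.$$

The subjects are independent and $\sum_i\Phi^{-1}x_ix_i^\top\Phi^{-1}=\Phi^{-1}$. Given the covariates, this variable is therefore centered with variance at most

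$$\|F\|_\Gamma^2\big/\{T\lambda_{\min}(\Phi)\}.\tag{S.1}$$

In case (a) it is subgaussian with the same variance parameter.

Call a block matrix $X$ *$\rho$-hidden* if $|\langle F,X\rangle|\le4\sqrt D$ for every test $(F,D)$ of every $\rho$-pattern. Note that

$$\langle F,X\rangle=\langle S,(X_kO_k)_k\rangle_\Omega.\tag{S.2}$$

This is bilinear in $S$ and $(O_k)$. Applying (F1) twice shows that $X$ is $\rho$-hidden if $|\langle F,X\rangle|\le\sqrt D$ for the corresponding dictionary tests. Also, if $X$ is $\rho$-hidden and $\|Q_k\|\le1$, then $(X_kQ_k)_k$ is $\rho$-hidden.

The core of the argument is the following deterministic statement.

**Theorem S.1.** Suppose $\bar w=\max_kw_k\le2\min_kw_k$. Every $\rho$-hidden matrix $X$ of rank at most $\rho$ satisfies

$$\|X\|_F^2\le C\min\{K,\log(2\rho K)\}\,\big(K\bar wH_\rho+\rho\tau\big).$$

## S.2 Technical proofs

### S.2.1 Some auxiliary lemmas

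**Lemma S.2.** If the columns of $Y$ lie in $\mathcal U$, then $\|Y\|_F^2\le v_k(\mathcal U)\|\Omega_k^{1/2}Y\|^2$.

*Proof.* Write $Y=UA$ and $W=U^\top\Omega_kU$. Then $\|Y\|_F=\|A\|_F\le\|W^{-1/2}\|_F\|W^{1/2}A\|$, and $\|W^{1/2}A\|=\|\Omega_k^{1/2}Y\|$. ∎

**Lemma S.3.** Consider a $\rho$-pattern of weight $w$. If $\sum_{\nu\le D}y_\nu^2\le\alpha D$ at every level $D$, then

$$\Big\|\sum_{\nu>w}y_\nu S^{(\nu)}\Big\|_F^2\le4\alpha\rho\tau.$$

*Proof.* We first show that $\sum_\nu\pi_\nu\le\rho\tau$. Let $g$ have independent columns, with $r_k$ columns of law $N(0,\Gamma_k)$ in block $k$. Its generalized least squares projection on $\mathcal S$ is $\sum_\nu\langle g,S^{(\nu)}\rangle_\Omega S^{(\nu)}$, whose expected squared Frobenius norm is $\sum_\nu\pi_\nu$.

The ordinary least squares projection is $g\Pi$, where $\Pi$ projects onto the column space of the stacked $R_k$. Its expected squared norm is at most $\tau\operatorname{tr}\Pi\le\rho\tau$. The Gauss–Markov theorem gives the claim.

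Set $\pi_\nu=y_\nu=0$ for $\nu>\dim\mathcal S$. Since $\dim\mathcal S\le p\rho$, the hypothesis holds for all $D=2^jw$. For each such $D$,

$$\sum_{D<\nu\le2D}\pi_\nu y_\nu^2\le2\alpha D\pi_D\le4\alpha\sum_{D/2<\nu\le D}\pi_\nu.$$

Sum over $j\ge0$ and use the Frobenius orthogonality of the basis. ∎

**Lemma S.4.** In step 1, with probability at least $1-2e^{-\Lambda}$, every test used satisfies $|\widehat\mu(F,D)-\langle F,\mathsf M\rangle|\le C_1\eta\sqrt D$. The same holds for the reduced matrix in step 3, conditionally on the first half.

*Proof.* Fix $\rho$, the integers $(r_k)$ and a level $D$. Since $3/\varepsilon\le e^{2\Lambda}$, there are at most $e^{2\Lambda\rho\sum r_k}\le e^{2D}$ choices of $(R_k)$. Each of the two nets has at most $5^D$ points, because $\sum_kr_km_k\le D$. This gives at most $e^{6D}$ tests.

Next, $w\ge\Lambda$ and $\sum_{(r_k)}e^{-w}\le(1-e^{-\Lambda})^{-K}\le2$. Hence

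$$\sum_{(F,D)}e^{-9D}\le\sum_\rho\sum_{(r_k)}2e^{-3w}\le4pe^{-2\Lambda}\le1.$$

It is therefore enough that each test fails with probability at most $e^{-10D}$, outside one event of probability $e^{-\Lambda}$.

In case (a), this follows from (F2), (S.1) and the subgaussian tail bound.

In case (b), each group has at least $Cs$ subjects and at least $c_0n/D$ subjects. By (F2), (S.1) and Chebyshev's inequality, its estimate is within $C_1\eta\sqrt D$ of the truth with probability at least $3/4$. By Hoeffding's inequality, the median of $80D$ independent estimates fails with probability at most $e^{-10D}$.

In step 3, $\|(F_kE_k^\top)_k\|_\Gamma=\|F\|_\Gamma$, so the same argument applies. ∎

### S.2.2 Proof of Theorem S.1

Define $w(X)=\sum_kw_k\operatorname{rank}X_k$. For $X\ne0$ we construct a $\rho$-hidden matrix $X^+$ of rank at most $\rho$ such that

$$w(X^+)\le\tfrac12w(X),\qquad\|X\|_F^2-\|X^+\|_F^2\le C(K\bar wH_\rho+\rho\tau).\tag{S.3}$$

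*Rounding to a pattern.* Put $r_k=\operatorname{rank}X_k$ and $w=w(X)$. Let the columns of $O_k$ be an orthonormal basis of the row space of $X_k$, and let $Y=(X_kO_k)_k$. Since $Y$ has rank at most $\rho$, we can write $Y=AR^\top$, where the $\rho$ columns of $R$ are orthonormal or zero and $\|A\|_F=\|Y\|_F$.

Round the entries of $R$ towards zero to multiples of $\varepsilon$. The result $R^\circ$ is a pattern of weight $w$. Expand $Y^\circ=AR^{\circ\top}=\sum_\nu y_\nu S^{(\nu)}$ in its basis, and put $\zeta=\|Y-Y^\circ\|_F/\sqrt{\lambda_-}$. Then

$$\|Y-Y^\circ\|_\Omega\le\zeta\le\frac{\varepsilon\sqrt{pN}\,\|Y\|_F}{\sqrt{\lambda_-}}\le\frac{\|Y\|_\Omega}{\sqrt{32p}}.$$

Because $X$ is hidden, (S.2) gives $(\sum_{\nu\le D}y_\nu^2)^{1/2}\le4\sqrt D+\zeta$ at every level. The last level is at least $\dim\mathcal S$ and at most $2pw$, so $\|Y\|_\Omega\le\sqrt{32pw}+2\zeta$. It follows that $\zeta\le2\sqrt w$. Since $w\le\rho K\bar w$ and $H_\rho\ge\rho\lambda_-$, we obtain

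$$\sum_{\nu\le D}y_\nu^2\le36D,\qquad\|Y-Y^\circ\|_F^2\le4w\lambda_-\le4K\bar wH_\rho.\tag{S.4}$$

*Removing the low-variance directions.* Let $Y'=\sum_{\nu\le w}y_\nu S^{(\nu)}$. By (S.4) and Lemma S.3,

$$\|Y'\|_\Omega^2\le36w,\qquad\|Y^\circ-Y'\|_F^2\le144\rho\tau.\tag{S.5}$$

As $Y'\in\mathcal S$, all its columns lie in one subspace $\mathcal U'$ of dimension at most $\rho$.

*Halving the weight.* Let $Q_k$ project onto the right singular vectors of $\Omega_k^{1/2}Y_k'$ whose squared singular values exceed $72w_k$. The first bound in (S.5) gives $\sum_kw_k\operatorname{rank}Q_k\le w/2$. By Lemma S.2,

$$\sum_k\|Y_k'(I-Q_k)\|_F^2\le72\sum_kw_kv_k(\mathcal U')\le72K\bar wH_\rho.\tag{S.6}$$

Set $X_k^+=X_kO_kQ_kO_k^\top$. This matrix is $\rho$-hidden, its column space is contained in that of $X$, and $w(X^+)\le w/2$. Moreover,

$$\|X\|_F^2-\|X^+\|_F^2=\sum_k\|Y_k(I-Q_k)\|_F^2.$$

Writing $Y=(Y-Y^\circ)+(Y^\circ-Y')+Y'$ and using (S.4)–(S.6) proves (S.3).

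Initially $w(X)\le2\rho K\min_kw_k$, and every nonzero matrix has weight at least $\min_kw_k$. Repeating the construction therefore reaches zero within $\log_2(4\rho K)$ rounds. Summing (S.3) gives the theorem with the logarithmic factor.

*The bound with the factor $K$.* Fix a nonempty block $k$. Take a pattern with $r_k=1$, $R_k\ne0$ and all other ranks zero. Its weight is $w_k$, its space is $\mathbb R^p$, and its basis consists of eigenvectors of $\Gamma_k$. Let $\Pi$ project onto the first $\min(w_k,p)$ of them.

Apply (S.2) and Lemma S.3 to $X_ko$ for every unit vector $o$. This gives

$$\|\Omega_k^{1/2}\Pi X_k\|^2\le16w_k,\qquad\|(I-\Pi)X_k\|^2\le64\tau,$$

where we have used that $\sum_\nu\pi_\nu=\operatorname{tr}\Gamma_k\le\tau$ for this pattern. Both matrices have rank at most $\rho$, and $v_k(\mathcal U)\le KH_\rho$ whenever $\dim\mathcal U\le\rho$. By Lemma S.2, $\|X_k\|_F^2\le16K\bar wH_\rho+64\rho\tau$. Sum over $k$. ∎

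### S.2.3 Proof of Theorem 3.4

Every level of a $\rho$-pattern is at most $\rho(N+K\rho\Lambda+2p)$. In case (b), the condition on $n$ thus ensures that all tests with $\rho\le2r$ are kept. We work on the two events of Lemma S.4, which hold together with probability at least $1-\delta$.

In step 1 the true matrix is feasible. Hence $\operatorname{rank}\widetilde{\mathsf M}\le r$, and $(\mathsf M-\widetilde{\mathsf M})/(2C_1\eta)$ is $r$-hidden. Multiply block $k$ on the right by $I-E_kE_k^\top$, which annihilates $\widetilde{\mathsf M}_k$. The resulting matrix

$$\big(\mathsf M_k(I-E_kE_k^\top)\big)_k\big/(2C_1\eta)$$

is still $r$-hidden. Its columns lie in the column space of $\mathsf M$, so its rank is at most $r$. Theorem S.1 with $w_k=N/K+r\Lambda$ gives

$$\sum_k\|\mathsf M_k(I-E_kE_k^\top)\|_F^2\le C\ell\eta^2\{(N+rK\Lambda)H_r+r\tau\}.$$

In step 3 the reduced matrix is feasible and has rank at most $r$. Its difference from $\check{\mathsf M}$, divided by $2C_1\eta$, is therefore $\rho$-hidden and of rank at most $\rho$, with $\rho=\min(2r,p)$. The block widths are at most $r$, so $\rho\Lambda\le w_k\le2\rho\Lambda$. Theorem S.1 gives

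$$\sum_k\|\check{\mathsf M}_k-\mathsf M_kE_k\|_F^2\le C\ell\eta^2(rK\Lambda H_{2r}+r\tau).$$

The two left-hand sides add up to $\|\widehat{\mathsf M}-\mathsf M\|_F^2$. Since $H_r\le H_{2r}$, this proves (3.1).

For (3.2), take $\mathcal U$ in (1.4) to be a leading eigenspace of $\Gamma_k$. This shows that the $r$ largest eigenvalues of $\Gamma_k$ sum to at most $KH_r$. If $\dim\mathcal U\le2r$, then $v_k(\mathcal U)\le\operatorname{tr}(U^\top\Gamma_kU)$ is at most twice that sum. Thus

$$\lambda_+\le KH_r,\qquad H_{2r}\le2KH_r,\tag{S.7}$$

and (3.2) follows. ∎

### S.2.4 Proof of Theorem 3.6

Let $G=Z-\mathsf M$, $G'=Z'-\mathsf M$ and $m=N/K$. The projection $P$ has rank at most $qK$ and commutes with every $\Gamma_k$. Also $m\ge qK+\Lambda$. By (F2), (F3) and (S.1), the following hold together with probability at least $1-\delta$:

$$\|(I-P)G\|^2\le C\eta^2\sigma^2(p+N),\qquad\max_k\|\Omega_k^{1/2}PG_k\|^2\le C\eta^2m,$$

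$$\sum_k\|PG_k'Q_k\|_F^2\le C\eta^2\Big(r\sum_k\operatorname{tr}(P\Gamma_k)+\lambda_+\Lambda\Big).\tag{S.8}$$

For (S.8) we condition on the first half.

The matrix $[(I-P)Z]_r-(I-P)\mathsf M$ has rank at most $2r$ and operator norm at most $2\|(I-P)G\|$. Since $r\sigma^2\le H_r$ and $p\sigma^2\le\tau$, its squared Frobenius norm is at most $C\eta^2(NH_r+r\tau)$.

By Weyl's inequality, $\|\Omega_k^{1/2}P\mathsf M_k(I-Q_k)\|\le2\|\Omega_k^{1/2}PG_k\|$. Lemma S.2, applied to the column space of $P\mathsf M$, then gives

$$\sum_k\|P\mathsf M_k(I-Q_k)\|_F^2\le C\eta^2NH_r.$$

Finally, (S.7) gives $\operatorname{tr}(P\Gamma_k)\le qK\sigma^2+q\lambda_+\le2qKH_r$. So (S.8) is at most $C\eta^2(rqK^2+K\Lambda)H_r\le C\eta^2NH_r$. These three errors are orthogonal and make up $\widehat{\mathsf M}_{\rm sp}-\mathsf M$. ∎

### S.2.5 Proof of Theorem 3.8

We use Assouad's method [12]. Fix a smooth function supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For an interval $J$ of length at least $4/T$, rescale it to $J$ and normalize it. This gives $\phi_J$ with

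$$\|\phi_J\|_T=1,\qquad\int(\phi_J^{(d)})^2\le C|J|^{-2d}.$$

An *atom* is indexed by a covariate $j$, an interval $J$ inside the $k$th of the $K$ intervals, and a unit vector $u\in\mathbb R^p$. It is the $p\times s$ function whose only nonzero column, column $j$, equals

$$a\,\eta\,(u^\top\Omega_ku)^{-1/2}\,u\,\phi_J(t).$$

Here $a$ is a small constant.

Take a family of atoms $g_\alpha$ that are orthogonal for $\|\cdot\|_T$. Let $\beta_\omega=\sum_\alpha\omega_\alpha g_\alpha$, with independent uniform signs $\omega_\alpha$, and put $S=\sum_\alpha\|g_\alpha\|_T^2$. By Assumption 3.7, flipping one sign changes the law of the data by Kullback–Leibler divergence at most $2\kappa a^2\mathbb EX_j^2\le1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Guess $\omega_\alpha$ by the sign of the inner product of $\widehat\beta$ with $g_\alpha$. The loss is at least the sum of $\|g_\alpha\|_T^2$ over the wrong guesses. This sum is at most $S$ and has mean at least $S/4$. It is therefore at least $S/8$ with probability at least $1/8$. We apply this to two families.

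*Known column space.* Let $\mathcal U$ attain (1.4). Use all $s$ covariates and all $B=K\lceil c_*/K\rceil\in[c_*,2c_*]$ equal intervals. In block $k$, let $u=Uz$, where $z$ runs over an orthonormal eigenbasis of $U^\top\Omega_kU$. Then

$$S=a^2\eta^2sBH_r,\qquad\int\|\beta_\omega^{(d)}\|_F^2\le CB^{2d}S\le Ca^2L^2.$$

*Known row space.* Choose $k$ with $\operatorname{tr}\Gamma_k=\tau$, and divide the $k$th interval into $\lceil r/s\rceil$ equal parts. These have length at least $4/T$, since $K\lceil r/s\rceil\le2c_*$. Select $r$ pairs $(j,J)$, and let $u$ run over an orthonormal eigenbasis of $\Gamma_k$. Each pair contributes a single vector, so the columns of $\beta_\omega(t)$, over all $t$, span at most $r$ dimensions. By (3.3),

$$S=a^2\eta^2r\tau,\qquad\int\|\beta_\omega^{(d)}\|_F^2\le C(K\lceil r/s\rceil)^{2d}S\le Ca^2L^2.$$

For small $a$, both families lie in $\mathcal B$. Since $\mathcal R=\eta^2(sc_*H_r+r\tau)$, the family with the larger $S$ proves the theorem. ∎

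### S.2.6 Proof of Corollary 3.9

Each of the $B$ intervals $J$ contains between $d$ and $2T/B$ grid points. On $J$, the Taylor polynomial of degree $d-1$ approximates $\beta$ with squared error at most $|J|^{2d-1}\int_J\|\beta^{(d)}\|_F^2$ at every point. By orthogonality,

$$\|\widehat\beta-\beta\|_T^2\le\|\widehat{\mathsf M}-\mathsf M\|_F^2+2L^2B^{-2d}.$$

The last term is at most $2\eta^2sc_*H_r$. Apply (3.1) and (S.7), or Theorem 3.6, with $c=dB$. ∎

### S.2.7 Proof of Proposition 3.10

Write $\mathsf M=\theta uv^\top$, with $\theta>0$ and unit vectors $u,v$. Put

$$\Xi=\frac1{n\sqrt T}\sum_ix_i^\top\otimes\xi_i,\qquad \Psi=\Big(\frac1n\sum_ix_ix_i^\top\Big)\otimes I_c,\qquad X=\widehat{\mathsf M}_\lambda-\mathsf M.$$

By optimality, $W=\Xi-X\Psi$ is $\lambda$ times a subgradient of the nuclear norm at $\widehat{\mathsf M}_\lambda$. So $\|W\|\le\lambda$. If $\widehat{\mathsf M}_\lambda\ne0$, its leading singular vectors also satisfy $\widehat u^\top W\widehat v=\lambda$.

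If $\|X\|\ge c_0\theta$, the claimed bound holds. Otherwise Wedin's perturbation bound gives $\|\widehat u-u\|+\|\widehat v-v\|\le1/2$, after a common choice of sign. Then $u^\top Wv\ge\lambda/2\ge\|W\|/2$, and hence

$$3\|\Psi\|\,\|X\|\ge\|\Xi\|-2|u^\top\Xi v|.\tag{S.9}$$

The right-hand side does not depend on $\lambda$.

Condition on covariates that satisfy (F2), an event of probability at least $0.9$. By Assumption 3.7, $\Xi^\top e$ is a centered Gaussian vector in $\mathbb R^{sc}$ with covariance at least $c_0\eta^2\mu I$, while $u^\top\Xi v$ has variance at most $C\eta^2\mu$. For $sc\ge C$, the right-hand side of (S.9) is therefore at least $c_0\eta\sqrt{sc\mu}$ with conditional probability at least $0.8$. ∎

### S.2.8 Proof of Lemma 3.3

Let $\zeta_{l,j}=\mathbb E\{\epsilon(t_l)\mid\mathcal F_{l-j}\}-\mathbb E\{\epsilon(t_l)\mid\mathcal F_{l-j-1}\}$, so that $\epsilon(t_l)=\sum_{j\ge0}\zeta_{l,j}$. Each coordinate of $\zeta_{l,j}$ has $L^2$ norm at most $\delta_j$ [19, Theorem 1]. For fixed $j$, these vectors are martingale differences in $l$. The Cauchy–Schwarz inequality in $j$ gives

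$$\operatorname{Var}\Big(\sum_la_l^\top\epsilon(t_l)\Big)\le\sum_la_l^\top\Gamma(t_l)a_l,\qquad\Gamma(t_l)=\Delta\sum_j\delta_j^{-1}\,\mathbb E\zeta_{l,j}\zeta_{l,j}^\top,$$

and $\operatorname{tr}\Gamma(t_l)\le\Delta^2p$.

Take $a_l=T^{-1/2}\sum_hb_h(t_l)f_h$. At most one group contributes at each $t_l$. By the Cauchy–Schwarz inequality in $h$, the variance condition holds with

$$\Gamma_k=I+\frac1T\sum_l\sum_{h\in I_k}b_h(t_l)^2\,\Gamma(t_l).$$

The weights in this sum add up to $d$, so $\operatorname{tr}\Gamma_k\le(1+d\Delta^2)p$. ∎
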